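# Multi-Armed Bandits with Endogenous Arms: A Short Proof of Sublinear Equilibrium Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the arms of a bandit are contributions written by agents who compete for attention, the learning algorithm influences the qualities it is trying to learn. Ghosh and Hummel showed that running UCB on a random subset of the contributions, of suitable size, gives sublinear regret against the maximum achievable quality in every symmetric equilibrium. We give a short, self-contained proof of their theorem by counting views. If all explored contributions are poor, then each of several agents could obtain almost all $T$ views at bounded cost, while together they currently receive at most $T$. Adding up their equilibrium conditions shows that this situation is rare.

The only fact about learning that we use is the textbook upper bound on how often UCB shows inferior arms, which we also prove. One calculation covers every number of potential contributors from $2$ to $T$. It gives an explicit finite-horizon bound, includes asymmetric equilibria, and remains valid when UCB is replaced by any no-regret algorithm.

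## 1 Introduction

A website that hosts answers, reviews or comments must discover from viewers' votes which of them deserve to be shown. For a fixed set of contributions this is a multi-armed bandit problem. But authors want to be read, and they decide whether to write, and how well, with the display rule in mind. Finding the best contribution quickly is of little use if the rule leads everyone to write badly.

Ghosh and Hummel [6] model this situation as a bandit problem with *endogenous* arms, with $T$ viewers and $K\le T$ potential contributors. They show that UCB can elicit very poor content when $K$ is proportional to $T$. Their main result [6, Theorem 4.3] is that a small change repairs this. If UCB is run on at most $G$ randomly chosen contributions, where $G\to\infty$ and $G=o(T/\ln T)$, then in every symmetric equilibrium the average displayed quality tends to the highest quality possible. How much does one need to know about UCB, or about the equilibria, to reach this conclusion?

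**Our contributions.** We show that one standard estimate and one counting inequality suffice. The estimate (Lemma 3.1) says that UCB seldom shows a contribution that is noticeably worse than the best one. The inequality adds up, over all agents, the views that each would gain by improving a poor contribution or by entering. Together they give the theorem of [6] with an explicit bound (Theorem 4.1). The first two proofs in the appendix are the whole argument, and the only outside result they use is Hoeffding's inequality.

The only earlier proof we know is the original one. It has three stages: a two-sided $\Theta(\ln T)$ estimate for the views of inferior contributions, an argument along subsequences that some explored quality is nearly maximal, and a further argument by contradiction that turns this into a regret bound [6, Lemma 4.1, Theorems 4.2 and 4.3]. Each stage analyzes the limiting behavior of the UCB indices. We examine the indices once, need no lower bound on exploration and no subsequences, and take a limit only in the last line.

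Counting also supplies a step that the original proof leaves implicit. The proof of [6, Theorem 4.2] passes from a deviating agent *receiving* $\Theta(T)$ views to her *gaining* $\Theta(T)$ views. One must subtract the views she had before, and for bounded $K$ these can be of order $T$ as well. After summing over agents, the amount to subtract is simply at most $T$.

The proof applies unchanged to every no-regret algorithm (Corollary 4.1), which addresses a question in [6, §5]. A variant handles the display of several contributions at once (Theorem 4.2).

**Related work.** The model, the mechanism and the theorem are due to Ghosh and Hummel [6], who adapted the restriction to a subset of arms from Berry et al. [3]. The underlying deviation is also theirs: when the explored contributions are all poor, an agent can outdo them at bounded cost. Lemma 3.1 is the analysis of Auer, Cesa-Bianchi and Fischer [2], in the "clean event" form found in [12].

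Summing unilateral deviations to bound all equilibria at once is the method of smoothness arguments for the price of anarchy [10, 11]. Yao et al. [13] apply that method to competing content creators in a different model.

The closest later argument we know is that of Esmaeili, Shin and Slivkins [5, Theorem 5.7]. They study a constant number of arms that pay for effort at every pull. They exclude bad equilibria by an averaging argument: some capable arm receives only a small part of the poorly served rounds, and would profit from taking them over. Their theorem requires sufficiently many capable arms, and an algorithm that is monotone along every sample path. In our setting we avoid any monotonicity lemma by observing that the regret bound already implies the approximate monotonicity we need.

Other work changes the agents' options. Liu and Ho [9] consider contributors who arrive over time and decide whether to enter. When arms act anew in every round, standard learning algorithms can have bad equilibria [4, 8]. In the model studied here, each quality is chosen once.

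## 2 Model and Preliminaries

In this section we recall the model of [6].

**Content.** There are $T$ viewers, one per period. Each is shown one contribution and votes on it. A contribution of *quality* $q\in[0,\gamma]$ receives a positive vote with probability $q$, independently at each view. The constant $\gamma\in(0,1]$ is the highest possible quality.

**Contributors.** There are $K=K(T)$ agents. Each has a type $\tau$, drawn independently from a fixed distribution on a finite set. Knowing their own types, the agents simultaneously choose to abstain or to contribute with some quality. Abstaining pays $0$. Contributing with quality $q$ pays the number of views received minus a cost $c_\tau(q)$.

The functions $c_\tau$ do not depend on $T$, and are nonnegative, increasing and finite on $[0,\gamma)$. They may diverge at $\gamma$. The further assumptions on costs in [6] are not needed. For $0<\epsilon<\gamma$ we write
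$$C_\epsilon=\max_\tau c_\tau(\gamma-\epsilon)<\infty .$$

**Mechanism.** A mechanism chooses the contribution to display in each period. It observes votes but not qualities.

**Solution Concept.** An *equilibrium* is a mixed-strategy Bayes-Nash equilibrium, not necessarily symmetric. Our bounds hold for all equilibria. For existence, which we do not use, see [6, §3].

**Equilibrium Regret.** Let $q_t$ be the quality displayed in period $t$, with $q_t=0$ if nobody contributes.

**Definition 2.1** ([6])**.** *The strong regret of an equilibrium is $R(T)=\gamma T-E[\sum_{t=1}^T q_t]$. A mechanism has strong sublinear equilibrium regret if $R(T)=o(T)$ along every sequence of symmetric equilibria.*

We assume $K\ge2$, a condition that is implicit in [6] and cannot be dropped. A lone contributor is shown to every viewer whatever she writes, so she chooses quality $0$ or abstains, and $R(T)=\gamma T$.

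### 2.1 Preliminaries

We use one property of equilibria. If a change of strategy raises an agent's cost by at most $C$, then it raises her expected number of views by at most $C$, since otherwise it would be profitable.

We also use Hoeffding's inequality [7]: if $\bar X$ is the mean of $n$ independent Bernoulli variables with parameter $q$, then $\Pr(|\bar X-q|\ge s)\le 2e^{-2ns^2}$ for all $s>0$.

## 3 UCB Mechanism

In this section we record the one fact about learning that we need. The *index* of a contribution that has been viewed $n$ times is its fraction of positive votes plus $\sqrt{2\ln T/n}$. The index is $+\infty$ when $n=0$. In each period, $\mathcal M_{\rm UCB}$ displays a contribution of largest index, with any rule for breaking ties.

**Lemma 3.1.** *Let $T\ge3$ and $0<\epsilon\le1$. Run $\mathcal M_{\rm UCB}$ on at most $G$ contributions with fixed qualities, the largest of which is $q_{\max}$. The contributions of quality at most $q_{\max}-\epsilon$ together receive at most $\eta T$ views in expectation, where*
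$$\eta=\frac{10\,G\ln T}{\epsilon^2\,T}.$$

The proofs of this lemma and of the results below appear in Appendix A.

## 4 Bounding Equilibrium Regret

We now turn to incentives, first with one contribution shown to each viewer and then with several.

### 4.1 The $\mathcal M_{\rm UCB-MOD}$ Mechanism

**Definition 4.1** ([6])**.** *Let $G=G(T)$ be a positive integer. Given $k$ contributions, $\mathcal M_{\rm UCB-MOD}$ draws a uniformly random set $S$ of $\min\{k,G\}$ of them and runs $\mathcal M_{\rm UCB}$ on $S$.*

We call $S$ the *explored set*, and we identify contributions with their authors. The second assertion below is the main theorem of [6].

**Theorem 4.1.** *Let $T\ge3$, $2\le K\le T$, $2\le G\le T$ and $0<\epsilon<\gamma$. Every equilibrium of $\mathcal M_{\rm UCB-MOD}$ satisfies*
$$\frac{R(T)}{T}\;\le\;4\epsilon+\frac{30\,G\ln T}{\epsilon^2\,T}+\frac{2C_\epsilon}{G}.$$
*In particular, if $G(T)\to\infty$ and $G(T)=o(T/\ln T)$, then $\mathcal M_{\rm UCB-MOD}$ has strong sublinear equilibrium regret for every $\gamma$ and all $2\le K(T)\le T$.*

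Each hypothesis on $G$ controls one term. Exploring $o(T/\ln T)$ contributions makes learning cheap, and letting $G\to\infty$ makes the chance of being explored worth any fixed cost.

The proof considers an agent who replaces abstention, or any quality up to $\gamma-3\epsilon$, by the quality $\gamma-\epsilon$. She can lose almost no views by doing so. If some explored rival lies above the midpoint $\gamma-2\epsilon$, she had almost none to lose. If no rival does, she now takes almost all of them whenever she is explored. When all explored contributions are poor, $\min\{K,G\}\ge2$ agents have this opportunity at once, and they cannot all be receiving nearly $T$ views already.

Since UCB enters only through Lemma 3.1, other algorithms can take its place.

**Corollary 4.1.** *Let $G(T)\to\infty$ with $G(T)\le T$, and let $2\le K(T)\le T$. In Definition 4.1, replace $\mathcal M_{\rm UCB}$ by any bandit algorithm that satisfies $Tq_{\max}-E[\sum_t q_t]\le h(T)$ on all instances with at most $G(T)$ arms, where $h(T)=o(T)$. Then $R(T)=o(T)$ uniformly over all equilibria.*

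For example, the MOSS algorithm of Audibert and Bubeck [1] satisfies this inequality with $h(T)=O(\sqrt{GT})$. With MOSS, it is therefore enough that $G\to\infty$ and $G=o(T)$.

### 4.2 Displaying Multiple Contributions

The same counting proves the extension in [6, Theorem 4.5]. Fix $m$ and $1\ge p_1\ge\dots\ge p_m>0$. In each period the mechanism ranks the explored contributions by index and displays the top $m$ in that order. Whatever the history, position $j$ is viewed, and voted on, with probability $p_j$. Strong regret is now
$$R(T)=E\Big[\sum_{t=1}^T\sum_{j=1}^m p_j(\gamma-q_{j,t})\Big],$$
where $q_{j,t}$ is the quality in position $j$ in period $t$, or $0$ if that position is empty.

**Theorem 4.2.** *Let $G(T)\to\infty$ with $G(T)=o(T/\ln T)$. If $m<K(T)\le T$, then $R(T)=o(T)$ uniformly over all equilibria of $\mathcal M_{\rm UCB-MOD}$. If $K(T)=m$ and $p_1>p_m$, the same holds over all symmetric equilibria.*

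The remaining cases are analogues of $K=1$, and the conclusion fails in them. If $K<m$, a position is always empty. If $K=m$ and $p_1=p_m$, an agent's expected views do not depend on her quality.

## 5 Discussion

We have derived the theorem of Ghosh and Hummel from two facts: a clearly best contribution receives nearly all the attention, and the total amount of attention is fixed. We close with a variant of the model and an open direction.

**Valuing votes.** It is remarked in [6] that agents might value positive votes instead of views. The deviation in the proof of Theorem 4.1 only ever raises quality, to $\gamma-\epsilon$, so its expected gain in positive votes is at least $\gamma-\epsilon$ times its expected gain in views. Theorem 4.1 therefore holds for such agents with $C_\epsilon/(\gamma-\epsilon)$ in place of $C_\epsilon$.

**Rates.** Theorem 4.1 gives a rate once the growth of the costs is known. If $C_\epsilon=O(1/\epsilon)$, for instance, taking $\epsilon=(\ln T/T)^{1/5}$ and $G=\lceil\epsilon^{-2}\rceil$ gives $R(T)=O(T^{4/5}(\ln T)^{1/5})$. We do not claim that this rate is tight, and the best rate for given cost functions remains to be determined.

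## APPENDIX

## A Proofs of the Results

**Proof of Lemma 3.1:** Draw $T$ votes for each contribution in advance, and reveal one at each view. Let $\mathcal E$ be the event that, for every contribution $i$ and every $1\le n\le T$, the mean of its first $n$ votes differs from its quality $q_i$ by less than $\sqrt{2\ln T/n}$. By Hoeffding's inequality and a union bound, $\mathcal E$ fails with probability at most $2G/T^3$.

On $\mathcal E$, the index of $i$ always exceeds $q_i$, and it is below $q_i+\epsilon$ once $i$ has at least $N=\lceil 8\ln T/\epsilon^2\rceil$ views. So a contribution with $q_i\le q_{\max}-\epsilon$ that has $N$ views has a smaller index than the best contribution, and is never shown again. The expected total views of such contributions are thus at most $GN+2G/T^2\le\eta T$. $\square$

**Proof of Theorem 4.1:** Fix an equilibrium, let $g=\min\{K,G\}\ge2$, and take $\eta$ from Lemma 3.1. Call an agent *weak* if her realized action is to abstain or to contribute with quality at most $\gamma-3\epsilon$. Let $B$ be the event that every member of $S$ is weak, which includes the case $S=\emptyset$.

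*(i) The deviation.* An agent can follow her equilibrium strategy, except that she contributes with quality $\gamma-\epsilon$ whenever it would make her weak. Since the draw of $S$ ignores qualities, we may use the same $S$ with and without this deviation whenever it leaves the set of participants unchanged.

Conditional on the equilibrium actions and on $S$, let $x_iT$ be the expected views of agent $i$, and let $y_iT$ be her expected views had she alone deviated. The deviation adds at most $C_\epsilon$ to her cost, so
$$E[y_i-x_i]\le C_\epsilon/T. \tag{1}$$

*(ii) Counting views.* Fix the actions and $S$. Form a set $A$ of exactly $g$ agents by adding abstainers to $S$. This is possible because, if $|S|<g$, then all participants are in $S$. In that case there is also room in $S$ for a newcomer. So whenever a member $i$ of $A$ deviates, the explored set is $S\cup\{i\}$.

An agent outside $A$ has $y_i\ge0=x_i$, and an agent who is not weak has $y_i=x_i$. For a weak agent $i\in A$, Lemma 3.1 gives two cases.

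- If some quality in $S$ exceeds $\gamma-2\epsilon$, then $x_i\le\eta$, because $i$ abstains or trails that quality by at least $\epsilon$.
- Otherwise $y_i\ge1-\eta$, because after deviating she leads every explored rival by at least $\epsilon$.

As $x_i,y_i\in[0,1]$, both cases give $y_i-x_i\ge-\eta$. On $B$, all $g$ members of $A$ are weak and fall under the second case, so $\sum_i y_i\ge g(1-\eta)$, while $\sum_i x_i\le1$. Hence, whether or not $B$ occurs,
$$\sum_{i=1}^K(y_i-x_i)\;\ge\;(g-1)\mathbf 1_B-g\eta. \tag{2}$$

*(iii) Regret.* Take expectations in (2) and apply (1). Since $KG=g\max\{K,G\}\le gT$,
$$(g-1)\Pr(B)\le g\eta+KC_\epsilon/T\le g\,(\eta+C_\epsilon/G).$$
Thus $\Pr(B)\le2\eta+2C_\epsilon/G$. Outside $B$, the best explored quality exceeds $\gamma-3\epsilon$. By Lemma 3.1, the displayed quality then exceeds $\gamma-4\epsilon$ in all but an expected fraction at most $\eta$ of the periods. Therefore
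$$R(T)/T\le4\epsilon+\eta+\Pr(B)\le4\epsilon+3\eta+2C_\epsilon/G,$$
which is the stated bound. If $G\to\infty$ and $G=o(T/\ln T)$, the right side tends to $4\epsilon$, and $\epsilon$ is arbitrary. $\square$

**Proof of Corollary 4.1:** Each view of a contribution of quality at most $q_{\max}-\epsilon$ adds at least $\epsilon$ to the algorithm's regret. So the conclusion of Lemma 3.1 holds with $\eta=h(T)/(\epsilon T)$, which tends to $0$. The preceding proof uses no other property of the algorithm. $\square$

**Proof of Theorem 4.2:** Fix $0<\epsilon<\gamma/m$, and take $T\ge 3$ large enough that $m<G\le T$. Keep $\mathcal E$, $N$, $\eta$, $g$ and $A$ from the first two proofs. Put $\theta=\eta/p_m$, and set $p_j=0$ for $j>m$.

*(i) Learning.* Call a period *faulty* if some displayed contribution is ranked above an explored contribution whose quality is higher by at least $\epsilon$. On $\mathcal E$, a faulty period must display a contribution that has fewer than $N$ views. Given the history, any period that displays such a contribution gives it a view with probability at least $p_m$, and there are at most $GN$ views of this kind in total. So, for any fixed explored qualities, the expected number of faulty periods is at most $GN/p_m+2G/T^2\le\theta T$.

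*(ii) Counting views.* For $\ell=1,\dots,m$, let $a_\ell=\gamma-(\ell+2)\epsilon$. Call an agent *$\ell$-weak* if she abstains or has quality at most $a_\ell$. The $\ell$-th deviation replaces these actions by the quality $a_\ell+2\epsilon$, at an extra cost of at most $C_\epsilon$. Define $x_i$ and $y_i$ as before for this deviation. Let $W$ be the set of $\ell$-weak members of $A$, let $w=|W|$, and let $r$ be the number of members of $S$ with quality above $a_\ell+\epsilon$.

In a period that is not faulty, the displayed members of $W$ occupy distinct positions after the first $r$. Hence
$$\sum_{i\in W}x_i\le p_{r+1}+\dots+p_{r+w}+w\theta.$$
If $i\in W$ deviates and $r<m$, she occupies one of the first $r+1$ positions in every period that is not faulty. Otherwise one of those positions would hold a contribution of quality at most $a_\ell+\epsilon$ ranked above hers. So $y_i\ge p_{r+1}-\theta$, and this also holds trivially when $r\ge m$. Agents outside $W$ have $y_i\ge x_i$. Consequently
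$$\sum_{i=1}^K(y_i-x_i)\ge\Delta_\ell-2g\theta,\qquad\text{where }\ \Delta_\ell=\sum_{j=r+1}^{r+w}(p_{r+1}-p_j)\ge0.$$
Taking expectations and using (1) and $KG\le gT$ gives
$$E[\Delta_\ell]\le g\,(2\theta+C_\epsilon/G). \tag{3}$$

*(iii) Enough good contributions.* Now let $B$ be the event that fewer than $m$ members of $S$ have quality above $a_m$.

Suppose first that $K>m$, so that $g\ge m+1$. On $B$, one of the $m$ disjoint intervals $(a_\ell,a_\ell+\epsilon]$ contains no explored quality. For that $\ell$ we have $r+w=g$ and $r<m$, so $\Delta_\ell\ge(g-m)p_m\ge gp_m/(m+1)$. Summing (3) over $\ell$ gives
$$\Pr(B)\le\frac{m(m+1)}{p_m}\,(2\theta+C_\epsilon/G)\to0.$$

Suppose instead that $K=m$, that $p_1>p_m$, and that the equilibrium is symmetric. Then every participant is explored, and the agents are $1$-weak independently with a common probability $\pi$. When all of them are $1$-weak, $\Delta_1\ge p_1-p_m$. So (3) gives $\pi^m(p_1-p_m)\le m(2\theta+C_\epsilon/G)\to0$, and again $\Pr(B)\le m\pi\to0$.

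*(iv) Regret.* Outside $B$, all $m$ positions are filled. A displayed contribution of quality at most $a_m-\epsilon$ would then outrank some contribution of quality above $a_m$, making the period faulty. Therefore
$$R(T)/T\le m\big((m+3)\epsilon+\theta+\Pr(B)\big).$$
Letting $T\to\infty$ and then $\epsilon\to0$ completes the proof. $\square$
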